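# Accelerating Sharpness-Aware Minimization with a Polyak-type Scheduler: The Silver Rate without Tuning or Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

A Polyak-type step size lets unnormalized Sharpness-Aware Minimization (USAM) run without a tuned learning rate. For an $L$-smooth objective and a radius $\rho<1/L$, Oikonomou and Loizou proved the rate $O((1-L\rho)^{-2}/T)$ in the convex case. For strongly convex objectives with condition number $\kappa$, they proved the complexity $O((1-L\rho)^{-2}\kappa\log(1/\varepsilon))$.

We improve both exponents. Using the same update and the same information, we construct a deterministic scheduler with rate $O(T^{-p})$ and complexity $O(\kappa^{1/p}\log(1/\varepsilon))$, where $p=\log_2(1+\sqrt2)\approx1.2716$. It does not know $L$, $\kappa$ or the horizon. The guarantees hold for every $\rho<3/L$, with absolute constants for $\rho\le2/L$. Beyond $3/L$, every positive step can increase the distance to the minimizer. We also determine the exact order of the original scheduler's complexity, and we remove the factor $(1-L\rho)^{-2}$ from the stochastic guarantees.

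## 1. Introduction

Neural networks with the same training loss can differ widely on test data, and solutions in flat regions of the loss often do better. Sharpness-Aware Minimization (SAM) [1] looks for such solutions by taking each gradient at a point perturbed in the ascent direction. Its performance depends on the learning rate. This paper asks how fast the method can converge when that rate is chosen automatically.

We consider $\min_{x\in\mathbb R^d}f(x)$, where $f$ is convex and $L$-smooth, with a minimizer $x^*$ and optimal value $f^*$. If $f$ is $\mu$-strongly convex, we write $\kappa=L/\mu$. The unnormalized form of SAM [2], with radius $\rho\ge0$, is

$$e^t=x^t+\rho\nabla f(x^t),\qquad x^{t+1}=x^t-\gamma_t\nabla f(e^t).\tag{USAM}$$

The radius is given and fixed. A *scheduler* chooses only the scalars $\gamma_t\ge0$. Throughout,

$$r=L\rho,\qquad \nu=1+\sqrt2,\qquad p=\log_2\nu\approx1.2716,\qquad 1/p\approx0.7864 .$$

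**On rates for SAM-type methods.** Normalized SAM with a fixed radius may reach only a neighborhood of the solution [3, 4]. USAM converges exactly when $r<1$ and the step size is set from $L$ [2, 5, 6]. Oikonomou and Loizou [7] removed the dependence of the step size on $L$ with a Polyak-type rule, and theirs is the result we improve. Their later work [8] obtains $O(1/T)$ and linear rates under generalized smoothness with known curvature constants. To our knowledge, no rate of order $T^{-c}$ with $c>1$ has been obtained for USAM with a fixed positive radius through step sizes alone.

**On acceleration by step sizes.** For gradient descent ($\rho=0$) with known $L$, the silver schedule of Altschuler and Parrilo [9, 10] attains the exponent $p$. No predetermined schedule does better [11, 12]. These analyses require the exact gradient at $x^t$. The USAM direction has a relative error as large as $r$, which may exceed one in our setting.

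**Table 1.** Guarantees for USAM with Polyak-type schedulers, up to absolute constants. The last column omits the factor $L\|x^0-x^*\|^2$.

| Result | Scheduler | Radius | Iterations, strongly convex | Rate, convex |
|---|---|---|---|---|
| [7, Theorems 3.1, 3.2] | original | $r<1$ | $\frac{\kappa}{(1-r)^2}\log\frac1\varepsilon$ | $\frac1{(1-r)^2T}$ |
| Theorem 3.4 | original | $r<1$ | $(\kappa+\frac1{1-r})\log\frac1\varepsilon$ (tight) | $\frac1{(1-r)T}$ |
| Corollary 3.3 | shifted | $r<3$ | $\frac{\kappa}{(3-r)^2}\log\frac1\varepsilon$ | $\frac1{(3-r)^2T}$ |
| **Theorems 3.1, 3.2** | long-step | $r<3$ | $\frac{\kappa^{1/p}}{(3-r)^6}\log\frac1\varepsilon$ | $\frac1{(3-r)^{6p}\,T^{p}}$ |

### 1.1 Main Contributions

**A shifted Polyak step.** Adding $\rho/6$ to the step size of [7] removes its degeneracy at $r=1$ and gives descent in distance for all $r<3$. No rule with positive steps has this property for $r>3$.

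**Accelerated deterministic guarantees.** Our main result combines capped shifted Polyak steps with occasional long steps. One scheduler attains both $O(T^{-p})$ and $O(\kappa^{1/p}\log(1/\varepsilon))$. It uses no momentum, line search, rejected steps or additional oracle calls. We prove that the original scheduler attains neither rate.

**Stochastic guarantees.** The shifted step improves both the contraction factor and the neighborhood in the mini-batch theorems of [7], and extends them to three times the radius.

## 2. Polyak Schedulers for USAM

Write $g_t=\nabla f(x^t)$ and $h_t=\nabla f(e^t)$. In the deterministic setting, $h_t=0$ only if $x^t$ is a minimizer (Lemma B.1), and the method then stays there. The proofs for this section are in Appendix C.

### 2.1 Background

Polyak's step [13] minimizes the upper bound on $\|x^{t+1}-x^*\|^2$ that convexity provides. For USAM this gives the rule of [7]:

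$$\gamma_t=\frac{f(e^t)-f^*-\rho\langle h_t,g_t\rangle}{\|h_t\|^2}.\tag{1}$$

For $r<1$, Theorems 3.1 and 3.2 of [7] give, in the strongly convex and convex cases respectively,

$$\|x^t-x^*\|^2\le\Big(1-\frac{(1-r)^2}{4\kappa}\Big)^t\|x^0-x^*\|^2,\qquad f(\bar x^T)-f^*\le\frac{2L\|x^0-x^*\|^2}{(1-r)^2T},$$

where $\bar x^T=\frac1T\sum_{t<T}x^t$. On $f(x)=Lx^2/2$, the step (1) is not positive once $r\ge1$.

### 2.2 The Shifted Polyak Step

Smoothness strengthens the convexity inequality by the term $\|h_t\|^2/(2L)$. A scheduler cannot evaluate this term. If $r\le3$, however, the term is at least $\rho\|h_t\|^2/6$, which it can evaluate. We therefore define

$$b_t=f(e^t)-\rho\langle h_t,g_t\rangle+\frac\rho6\|h_t\|^2,\qquad \pi_t=\frac{b_t-f^*}{\|h_t\|^2}.\tag{2}$$

Thus $\pi_t$ is the step (1) plus $\rho/6$. For $r<3$, put

$$c_r=\min\Big\{1,\frac{3-r}2\Big\},\qquad \underline\pi=\frac1L\Big(\frac{1-r}{2(1+\min\{r,1\})}+\frac r6\Big)\ \ge\ \frac{3-r}{12L}.$$

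**Proposition 2.1 (Positivity and lower bounds).** *Let $f$ be convex and $L$-smooth, let $r<3$, and let $\ell\le\inf f$. Then*

$$b_t-\ell\ge c_r\,(f(x^t)-\ell)\qquad\text{and}\qquad b_t-\ell\ge\underline\pi\,\|h_t\|^2 .$$

*In particular, $\pi_t\ge\underline\pi$.*

**Proposition 2.2 (Descent property).** *Let $f$ be convex and $L$-smooth, let $r<3$, and set $a_r=\frac5{12}(3-r)c_r$. The step $\gamma_t=\pi_t$ satisfies*

$$\|x^{t+1}-x^*\|^2\le\|x^t-x^*\|^2-\frac{a_r}L\,(f(x^t)-f^*).$$

For $r\le1$ we have $a_r\ge5/6$, against $(1-r)^2/2$ in [7]. The number 3 cannot be raised.

**Proposition 2.3 (The threshold is sharp).** *For every $r>3$, there are an $L$-smooth strongly convex function on $\mathbb R^2$ and a point from which every USAM step with $\gamma>0$ strictly increases the distance to the minimizer.*

### 2.3 The Long-Step Polyak Scheduler

A step much longer than $\pi_t$ may move away from $x^*$, so earlier progress has to cover the loss. We track this progress as follows. A *block* $[s,n]$ consists of the steps from $x^s$ to $x^n$. With $v_n=f(e^n)-\frac\rho6\|h_n\|^2$, its *length* and *surplus* are

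$$\Gamma[s,n]=\sum_{t=s}^{n-1}\gamma_t,\qquad \Phi[s,n]=\sum_{t=s}^{n-1}\Big(2\gamma_t(b_t-v_n)-\gamma_t^2\|h_t\|^2\Big).$$

Both can be computed from two running scalar sums.

**Definition 2.4.** A block $[s,n]$ is *$(H,\tau)$-certified* if

$$\Big(1-\frac{\tau}{200}\Big)H\le\Gamma[s,n]\le H\qquad\text{and}\qquad\Phi[s,n]\ge(1-\tau)H^2\|h_n\|^2 .$$

We call $\tau$ the *tolerance*. By Lemma B.2, a certified block ends with an optimality gap of order $\|x^s-x^*\|^2/H$. The goal is to certify a large $H$ in few steps.

For $0<\tau\le1/25$, let $\theta(\tau)\in[0.4,\sqrt2-1]$ be the solution of

$$\frac{\theta^2(3+\theta)}{1-\theta}=1-\frac74\tau.\tag{3}$$

**Proposition 2.5 (One long step joins two blocks).** *Let $f$ be convex and $L$-smooth, and let $r<3$. Let $0<\tau\le1/25$, $\theta=\theta(\tau)$, $H'>0$ and $\rho\le\tau H'/200$. Suppose that $[s,m]$ is $(H',5\tau/3)$-certified, that $\gamma_m=\theta H'$, and that $[m+1,n]$ is $(H',2\tau/3)$-certified. Then $[s,n]$ is $((2+\theta)H',\tau)$-certified.*

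Joining two blocks thus multiplies the length by almost $\nu$. This pattern comes from the silver schedule [9, 10]. Our certificate is an inexact analogue of the inequalities used to compose gradient descent schedules by Grimmer, Shu and Wang [14] and by Zhang and Jiang [15].

The recursion starts from runs of short steps. Along such a run the sharpness $f(e^t)-f(x^t)$ is non-increasing (Lemma B.3), and this forces a stopping time at which the certificate holds.

**Proposition 2.6 (Short steps produce a certified block).** *Let $f$ be convex and $L$-smooth, let $r<3$, and let $0<\eta\le\eta_*:=\frac{3-r}{24L}$. Put $q=\lceil\rho/\eta\rceil+2$. Suppose that $0<\tau\le1/25$ and $H\tau^2\ge1600q^4\eta$. From any $x^s$, the steps $\gamma_t=\min\{\pi_t,\eta\}$ produce an $(H,\tau)$-certified block $[s,n]$ with $n-s\le\lfloor H/\eta\rfloor$, unless they reach a minimizer first.*

Proposition 2.5 needs a smaller tolerance from the second block than it returns, and small tolerances require long runs of short steps. Tightening all tolerances at every level would lose part of the exponent. We instead relax the tolerance of the first block, and end the recursion early on the few branches where the tolerance has become small. Let $\bar\tau_k=(k+5)^{-2}$.

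> **Algorithm 1: Long-step Polyak scheduler.** The inputs are $x^0$, $\rho$ and $f^*$. The first epoch starts at $x^0$.
>
> **Procedure** $\mathrm{Block}(k,H,\tau)$, using the current cap $\eta$.
>
> - If $\nu^k\tau^2<1$, the call is a *leaf*. Take steps $\gamma_t=\min\{\pi_t,\eta\}$, and return as soon as they form an $(H,\tau)$-certified block. If this has not happened after $\lfloor H/\eta\rfloor$ steps, *fail*. A failure ends all open calls.
> - Otherwise set $\theta=\theta(\tau)$ and $H'=H/(2+\theta)$, and then:
>   1. call $\mathrm{Block}(k-1,H',\min\{5\tau/3,\bar\tau_{k-1}\})$;
>   2. take one step with $\gamma_t=\theta H'$;
>   3. call $\mathrm{Block}(k-1,H',2\tau/3)$ and return.
>
> **Epoch** starting at $x^s$. Set $\eta=\pi_s$ and $K=0$, and repeat:
>
> - With $q=\lceil\rho/\eta\rceil+2$ and $U=10^6q^4\eta$, run the *root call* $\mathrm{Block}(K,U\nu^K,\bar\tau_K)$.
> - If it returns, increase $K$ by one. If it fails, halve $\eta$ and reset $K$ to $0$.
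>
> At the first $t$ with $f(e^t)-f^*\le\frac12(f(e^s)-f^*)$, abandon all open calls and start a new epoch at $x^t$.

Every iteration is one USAM step from the current point, and no step is undone. Like (1), the scheduler reads only the scalars $f(e^t)$, $\langle h_t,g_t\rangle$ and $\|h_t\|^2$.

### 2.4 The Stochastic Shifted Polyak Scheduler

Let $f=\frac1M\sum_{i=1}^Mf_i$. At each iteration, draw a mini-batch $S_t$ of fixed size, uniformly and independently. Let $f_{S_t}$ be its average loss, and let $\ell^*_{S_t}\le\inf f_{S_t}$ be a lower bound depending only on the batch. Compute $e^t,g_t,h_t,b_t$ with $f_{S_t}$ in place of $f$, and take

$$\gamma_t=\min\Big\{\frac{b_t-\ell^*_{S_t}}{\|h_t\|^2},\ \gamma_b\Big\},\tag{4}$$

with $\gamma_t=\gamma_b$ if $h_t=0$. The cap $\gamma_b>0$ is that of Loizou et al. [16].

## 3. Convergence Analysis

The proofs for this section are in Appendix D.

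### 3.1 Deterministic

In the next two theorems, $C_r=C\,(3-r)^{-6}$ for an absolute constant $C$.

**Theorem 3.1 (Strongly convex case).** *Let $f$ be $\mu$-strongly convex and $L$-smooth, and let $0\le\rho<3/L$. USAM with Algorithm 1 satisfies, for all $t\ge0$,*

$$\|x^t-x^*\|^2\le 2^{-\left\lfloor t/(C_r(4\kappa)^{1/p})\right\rfloor}\,\|x^0-x^*\|^2 .$$

For $\rho\le2/L$, which includes the whole range of [7], the complexity is $O(\kappa^{0.787}\log(1/\varepsilon))$ with an absolute constant. The bound implies both convergence and $\|x^t-x^*\|\le\|x^0-x^*\|$. By Proposition 2.3, no scheduler guarantees both properties when $\rho>3/L$.

**Theorem 3.2 (Convex case).** *Let $f$ be convex and $L$-smooth, and let $0\le\rho<3/L$. USAM with Algorithm 1 satisfies, for all $T\ge1$,*

$$\min_{0\le t\le T}f(x^t)-f^*\ \le\ \min_{0\le t\le T}f(e^t)-f^*\ \le\ \frac{C_r^{\,p}\,L\|x^0-x^*\|^2}{T^{p}} .$$

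The output here is the iterate with the smallest observed value $f(e^t)$, whereas [7] outputs the average.

The constant $C$ is very large, so these two theorems are statements about exponents. The shifted step alone keeps the exponents of [7] and has small explicit constants.

**Corollary 3.3 (Shifted step alone).** *Let $f$ be convex and $L$-smooth, let $r<3$, and take $\gamma_t=\pi_t$. Then $f(\bar x^T)-f^*\le L\|x^0-x^*\|^2/(a_rT)$. If $f$ is $\mu$-strongly convex, then also $\|x^t-x^*\|^2\le(1-\frac{a_r}{2\kappa})^t\|x^0-x^*\|^2$.*

The next result sharpens the bounds for the original rule. It also shows that a better exponent requires a different rule.

**Theorem 3.4 (Exact order for the original scheduler).** *Let $0\le r<1$, and run USAM with the step (1).*

1. *If $f$ is convex and $L$-smooth, then $f(\bar x^T)-f^*\le\frac{L\|x^0-x^*\|^2}{(1-r^2)T}$. If $f$ is also $\mu$-strongly convex, then*
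$$\|x^t-x^*\|^2\le\Big(1-\frac1{2\big(\kappa+(1-r^2)^{-1}\big)}\Big)^t\|x^0-x^*\|^2 .$$
2. *For each $\kappa\ge5$, there are an $L$-smooth quadratic with condition number $\kappa$ and a point $x^0\ne x^*$ such that, for all $t$,*
$$\|x^t-x^*\|\ge\max\Big\{\frac{\kappa-1}{\kappa+1},\frac{1+r}2\Big\}^t\|x^0-x^*\| .$$
3. *For each $T\ge1$, there are a convex $L$-smooth quadratic and a point $x^0\ne x^*$ with $\min_{t\le T}f(x^t)-f^*\ge L\|x^0-x^*\|^2/(50T)$.*

### 3.2 Stochastic

As in [7, 16], the noise is measured by $\sigma^2=\mathbb E[f_{S_t}(x^*)-\ell^*_{S_t}]$.

**Theorem 3.5 (Convex and strongly convex cases).** *Let each $f_i$ be convex, lower bounded and $L_i$-smooth. Put $L=\max_iL_i$, and suppose that $r=L\rho<3$. Define*

$$\alpha=c_r\min\{\underline\pi,\gamma_b\},\qquad \Lambda=\frac{6\gamma_b}{(3-r)\alpha}-1 .$$

*Then USAM with the step (4) satisfies*

$$\mathbb E[f(\bar x^T)-f^*]\le\frac{\|x^0-x^*\|^2}{\alpha T}+\Lambda\sigma^2 .$$

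*If $f$ is $\mu$-strongly convex, then also*

$$\mathbb E\|x^t-x^*\|^2\le\Big(1-\frac{\mu\alpha}2\Big)^t\|x^0-x^*\|^2+\frac{2\Lambda\sigma^2}{\mu}.$$

Theorems 3.5 and 3.8 of [7] have the same form for $r<1$, with $\alpha_0=(1-r)^2\min\{\frac1{2L},\gamma_b\}$ and $\Lambda_0=2\gamma_b/\alpha_0-1$. Appendix D.2 shows that $\alpha\ge\alpha_0$ and $\Lambda\le\Lambda_0$. As $r\uparrow1$, we have $\alpha_0\to0$ and $\Lambda_0\to\infty$, while $\alpha\ge\min\{\frac1{6L},\gamma_b\}$ and $\Lambda\le3\gamma_b/\alpha-1$.

## 4. Conclusion

Step sizes alone accelerate USAM to the silver exponent, without knowledge of the smoothness or strong convexity constants, for every radius below $3/L$. Our results are theoretical, and we report no experiments. The constants of Algorithm 1 would have to be reduced substantially for practical use.

We do not claim that $p$ is optimal among adaptive schedulers, since larger exponents are known at $\rho=0$ (Appendix A). Acceleration for $\rho\ge3/L$, and acceleration with mini-batches, are not addressed here.

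## References

[1] P. Foret, A. Kleiner, H. Mobahi, B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. ICLR, 2021.

[2] M. Andriushchenko, N. Flammarion. Towards understanding sharpness-aware minimization. ICML, 2022.

[3] Y. Dai, K. Ahn, S. Sra. The crucial role of normalization in sharpness-aware minimization. arXiv:2305.15287.

[4] D. Si, C. Yun. Practical sharpness-aware minimization cannot converge all the way to optima. arXiv:2306.09850.

[5] P. D. Khanh, H.-C. Luong, B. S. Mordukhovich, D. B. Tran. Fundamental convergence analysis of sharpness-aware minimization. arXiv:2401.08060.

[6] S. Adly, B. K. Le. Stationarity floors and vanishing perturbations in sharpness-aware minimization. arXiv:2608.06692.

[7] D. Oikonomou, N. Loizou. Adaptive sharpness-aware minimization with a Polyak-type step size: A theory-grounded scheduler. ICML, 2026. arXiv:2606.01827.

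[8] D. Oikonomou, N. Loizou. Curvature-scaled sharpness-aware minimization: Convergence beyond smoothness. arXiv:2610.29192.

[9] J. M. Altschuler, P. A. Parrilo. Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule. Journal of the ACM, 2025.

[10] J. M. Altschuler, P. A. Parrilo. Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. Mathematical Programming, 2025.

[11] Y. Ye, K. Liu. Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152.

[12] Y. Jeong, Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100.

[13] B. T. Polyak. Minimization of unsmooth functionals. USSR Computational Mathematics and Mathematical Physics, 1969.

[14] B. Grimmer, K. Shu, A. L. Wang. Composing optimized stepsize schedules for gradient descent. Preprint, 2024.

[15] Z. Zhang, R. Jiang. Accelerated gradient descent by concatenation of stepsize schedules. Preprint, 2024.

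[16] N. Loizou, S. Vaswani, I. Laradji, S. Lacoste-Julien. Stochastic Polyak step-size for SGD: An adaptive learning rate for fast convergence. AISTATS, 2021.

[17] E. Hazan, S. Kakade. Revisiting the Polyak step size. Preprint, 2019.

[18] C. He, W. Gao, B. Jiang, M. Udell, S. Zhang. New results on the Polyak stepsize: Tight convergence analysis and universal function classes. arXiv:2512.06231.

[19] M. Barré, A. Taylor, A. d'Aspremont. Complexity guarantees for Polyak steps with momentum. COLT, 2020.

[20] V. Roulet, A. d'Aspremont. Sharpness, restart and acceleration. NeurIPS, 2017.

[21] *Adaptive gradient descent breaks the silver rate.* arXiv:2612.38130.

[22] *Canopy gradient descent achieves a $T^{-27/20}$ rate with randomized step lengths.* arXiv:2612.48042.

[23] *Stepsize-based acceleration of gradient descent with unknown smoothness constants.* arXiv:2612.49304.

[24] P. Vernimmen, F. Glineur. Empirical and computer-aided robustness analysis of long-step and accelerated methods in smooth convex optimization. arXiv:2506.09730.

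[25] Y. Nesterov. *Lectures on Convex Optimization.* Springer, 2018.

---

# Supplementary Material

Appendix A discusses further related work, and Appendix B collects preliminaries. Appendices C and D prove the results of Sections 2 and 3.

## A. Further Related Work

**Polyak steps.** Hazan and Kakade [17] proved the rates $O(1/T)$ and $O(\kappa\log(1/\varepsilon))$ for gradient descent with Polyak's step. He et al. [18] showed that both are tight, using a quadratic on which the step stays constant. Our lower bound in Theorem 3.4 adapts their construction. Barré, Taylor and d'Aspremont [19] analyzed Polyak steps through the strengthened convexity inequalities of smooth functions. Restarting when a known optimality gap has fallen by a constant factor is a standard device; see [20].

**Long steps for gradient descent.** At $\rho=0$ and with $L$ known, a deterministic adaptive rule reaches the exponent $51/40$ [21], and a randomized rule reaches $27/20$ in expectation [22]. Both exceed $p$. Acceleration of gradient descent with unknown smoothness constants is studied in [23]. These works use the gradient at the current iterate, and our contribution concerns $\rho>0$. Vernimmen and Glineur [24] examine long steps under relative gradient errors by numerical and computer-aided methods.

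## B. Technical Preliminaries

### B.1 Basic Inequalities

Every convex $L$-smooth function satisfies, for all $y$ and $z$ [25, Theorem 2.1.5],

$$f(z)\ge f(y)+\langle\nabla f(y),z-y\rangle+\frac1{2L}\|\nabla f(z)-\nabla f(y)\|^2,\tag{5}$$

$$\langle\nabla f(z)-\nabla f(y),z-y\rangle\ge\frac1L\|\nabla f(z)-\nabla f(y)\|^2.\tag{6}$$

For any $\ell\le\inf f$, the descent lemma gives

$$\ell\le f\big(z-\tfrac1L\nabla f(z)\big)\le f(z)-\frac1{2L}\|\nabla f(z)\|^2.\tag{7}$$

**Rescaling.** Multiply $f$ by a constant $c>0$, and divide $\rho$, $H$ and all step sizes by $c$. This leaves the iterates, $r$, $\Phi$ and Definition 2.4 unchanged. We use it to normalize a length to one.

### B.2 Auxiliary Lemmas

In this subsection $f$ is convex and $L$-smooth, and all step sizes are non-negative. We drop the index $t$ when only one iterate is involved.

**Lemma B.1.** *With $u=h-g$,*

$$\|g\|^2\le\langle g,h\rangle\le\|h\|^2\le(1+r)^2\|g\|^2,\tag{8}$$

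$$f(e)-\rho\langle h,g\rangle\ \ge\ f(x)+\frac1{2L}\|u\|^2-\rho\langle u,g\rangle\ \ge\ f(x)-\frac{r^2}{2L}\|g\|^2.\tag{9}$$

*There is a unique $N\in[\|g\|^2,\|h\|^2]$ with $f(e)=f(x)+\rho N$. Moreover,*

$$f(x)-f^*\le f(e)-f^*\le(1+r)^2(f(x)-f^*).\tag{10}$$

*Proof.* If $\rho=0$, then $h=g$ and all claims are immediate. Otherwise (6) gives $\langle u,g\rangle\ge0$, and hence $\langle u,h\rangle\ge0$. Smoothness gives $\|u\|\le r\|g\|$. This proves (8).

The first inequality in (9) is (5) with $(z,y)=(e,x)$. The second follows by minimizing over $u$.

Convexity gives $\rho\|g\|^2\le f(e)-f(x)\le\rho\langle h,g\rangle$, which proves the claim about $N$ and the left side of (10). Finally, $f(e)\le f(x)+(\rho+L\rho^2/2)\|g\|^2$, and $\|g\|^2\le2L(f(x)-f^*)$ by (7). This gives the right side. ∎

The next lemma shows that $h_t$ acts as an exact subgradient at a point within distance $\rho\|h_t\|$ of $x^t$. For this reason, the perturbation costs only a relative error of order $\rho/H$ when blocks of length $H$ are joined. Define

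$$\phi_t(y)=b_t+\langle h_t,y-x^t\rangle,\qquad y^t=e^t-\frac\rho3h_t,\qquad w_t=y^t-x^t .$$

**Lemma B.2.** *Let $r<3$. For all indices $t$ and $i$,*

$$\phi_t(y^i)\le v_i=\phi_i(y^i),\qquad\phi_t(x^*)\le f^*,\qquad\|w_i\|\le\rho\|h_i\|,\tag{11}$$

$$v_i-f^*\ge(1-r/3)\,(f(e^i)-f^*).\tag{12}$$

*If $(y,v)$ is $(x^*,f^*)$ or one of the pairs $(y^i,v_i)$, then every block satisfies*

$$\|x^n-y\|^2+2\Gamma[s,n]\,(v_n-v)+\Phi[s,n]\le\|x^s-y\|^2.\tag{13}$$

*Proof.* Since $1/L\ge\rho/3$, inequality (5) gives, for every $z$,

$$f(z)\ge f(e^t)+\langle h_t,z-e^t\rangle+\frac\rho6\|h_t-\nabla f(z)\|^2=\phi_t\Big(z-\frac\rho3\nabla f(z)\Big)+\frac\rho6\|\nabla f(z)\|^2 .$$

Equality holds at $z=e^t$. Taking $z=e^i$ and $z=x^*$ proves the first two parts of (11). For the third, $w_i=\rho(g_i-h_i/3)$, and (8) gives

$$\|g_i-h_i/3\|^2\le\tfrac13\|g_i\|^2+\tfrac19\|h_i\|^2\le\|h_i\|^2 .$$

Inequality (12) follows from $\|h_i\|^2\le2L(f(e^i)-f^*)$. For (13), sum the identity

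$$\|x^{t+1}-y\|^2=\|x^t-y\|^2+2\gamma_t(\phi_t(y)-b_t)+\gamma_t^2\|h_t\|^2\tag{14}$$

over the block, and use $\phi_t(y)\le v$. ∎

**Lemma B.3 (Short steps decrease the sharpness).** *Let $\gamma_t=\eta>0$ with $L\eta(1+r/2)\le1$, and let $N_t$ be as in Lemma B.1. Then*

$$f(e^t)-f(e^{t+1})\ge\frac\eta2\big(\|h_t\|^2+\|h_{t+1}\|^2\big),\tag{15}$$

$$N_t\ge(1-\lambda)N_{t+1}+\lambda\|h_{t+1}\|^2\ge N_{t+1},\qquad\lambda=\frac\eta{2\rho+\eta}.\tag{16}$$

*Proof.* Let primes denote time $t+1$, and put $d=g-g'$. By (6), $\langle h,d\rangle\ge\|d\|^2/(L\eta)$. Hence

$$\langle h',d\rangle\ge\frac{\|d\|^2}{L\eta}-\langle h-h',d\rangle\ge-\frac{L\eta}4\|h-h'\|^2 .$$

Since $e-e'=\eta h+\rho d$, inequality (5) gives

$$f(e)-f(e')\ge\eta\langle h,h'\rangle+\Big(\frac1{2L}-\frac{r\eta}4\Big)\|h-h'\|^2\ge\eta\langle h,h'\rangle+\frac\eta2\|h-h'\|^2 .$$

This is (15).

By convexity, $f(x)-f(x')\le\eta\langle g,h\rangle\le\frac\eta2(\|g\|^2+\|h\|^2)$. Subtracting this from (15) yields

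$$\rho(N-N')\ge\frac\eta2\big(\|h'\|^2-\|g\|^2\big)\ge\frac\eta2\big(\|h'\|^2-N\big).$$

Rearranging, and using $\|h'\|^2\ge N'$, gives (16). ∎

## C. Proofs for Section 2

### C.1 The Shifted Step

*Proof of Proposition 2.1.* By (9),

$$b\ge f(x)+\frac1L\Big(\frac12\|u\|^2-r\langle u,g\rangle+\frac r6\|g+u\|^2\Big).\tag{17}$$

The bracket equals $\frac{3+r}6\|u\|^2-\frac{2r}3\langle u,g\rangle+\frac r6\|g\|^2$. Its minimum over $u$ is $\frac{r(1-r)}{2(3+r)}\|g\|^2$, which is non-negative for $r\le1$. For $1<r<3$, the bound $\|g\|^2\le2L(f(x)-\ell)$ gives

$$b-\ell\ge\frac{(3-r)(1+r)}{3+r}(f(x)-\ell)\ge\frac{3-r}2(f(x)-\ell).$$

This proves the first claim.

Next, substitute $\|u\|^2=\|h\|^2-\|g\|^2-2\langle u,g\rangle$ in (17), and use $\langle u,g\rangle\le\frac14\|h\|^2$. The result is

$$b\ge f(x)-\frac1{2L}\|g\|^2+\frac{3-r}{12L}\|h\|^2.\tag{18}$$

Together with (7), this proves the second claim for $r\ge1$. For $r\le1$, inequalities (9), (7) and (8) give, as in [7, Proposition 2.1],

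$$f(e)-\rho\langle h,g\rangle-\ell\ge\frac{1-r^2}{2L}\|g\|^2\ge\frac{1-r}{2L(1+r)}\|h\|^2 .$$

Adding $\frac\rho6\|h\|^2$ completes the proof. ∎

*Proof of Proposition 2.2.* Put $B=b_t-f^*=\pi_t\|h_t\|^2$. Inequality (5) with $(z,y)=(x^*,e^t)$ gives $\langle h_t,x^t-x^*\rangle\ge B+\frac{3-r}{6L}\|h_t\|^2$. Therefore

$$\|x^t-x^*\|^2-\|x^{t+1}-x^*\|^2\ge\Big(\pi_t+\frac{3-r}{3L}\Big)B\ge\frac{5(3-r)}{12L}\,c_r\,(f(x^t)-f^*),$$

where the last step uses Proposition 2.1. ∎

*Proof of Proposition 2.3.* Rescale so that $L=1$, and choose $\delta>0$ with $\delta^2<r-3$. Let $g=(1,0)$, $h=(2,\delta)$ and $\mathcal C=\operatorname{conv}\{0,g,h\}$. Define

$$f_0(z)=\max_{c\in\mathcal C}\Big(\langle c,z\rangle-\frac12\|c\|^2\Big).$$

This function is convex, and its gradient is the projection onto $\mathcal C$. It is therefore $1$-smooth and minimized at $0$.

Take $x=(1,-(r-1-\delta^2)/\delta)$. Then $\langle x-g,0-g\rangle=0$ and $\langle x-g,h-g\rangle<0$, so $\nabla f_0(x)=g$.

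For $e=x+rg$ we have $e-h=(r-1)(1,-1/\delta)$. Then $\langle e-h,g-h\rangle=0$ and $\langle e-h,0-h\rangle<0$, so $\nabla f_0(e)=h$. Finally,

$$\langle h,x\rangle=3-r+\delta^2<0 .$$

Let $f=(1-\mu)f_0+\frac\mu2\|\cdot\|^2$ with $0<\mu<1$. It is $1$-smooth and $\mu$-strongly convex, with minimizer $0$. By continuity, $\langle\nabla f(x+r\nabla f(x)),x\rangle<0$ for small $\mu$. Every positive step from $x$ then increases the norm. ∎

### C.2 Joining Two Blocks

We first check the definition of $\theta(\tau)$. Let $\psi(\theta)$ be the left side of (3). It is increasing, with $\psi(0.4)<0.91$ and $\psi(\sqrt2-1)=1$. Since $1-\frac74\tau\ge0.93$, the root lies in $[0.4,\sqrt2-1]$. On this interval $\psi'\ge2\psi/\theta\ge4$, so $\sqrt2-1-\theta(\tau)\le\frac7{16}\tau$. In particular,

$$1\le\frac{\nu}{2+\theta(\tau)}\le1+\tau.\tag{19}$$

*Proof of Proposition 2.5.* Rescale so that $H'=1$, and put $\omega=\tau/200$, so that $\rho\le\omega$. Write $\Gamma_1,\Phi_1$ for the block $[s,m]$ and $\Gamma_2,\Phi_2$ for the block $[m+1,n]$. Set

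$$a=\|h_m\|,\quad c=\|h_n\|,\quad W=\sqrt{1-2\tau/3},\quad D=x^{m+1}-x^n,\quad\delta=v_m-v_n .$$

Then $\Phi_1\ge(1-\frac53\tau)a^2$, $\Phi_2\ge W^2c^2$ and $y^m-x^{m+1}=\theta h_m+w_m$.

**Step 1: a lower bound on $\delta$.** Apply (13) to the second block with the pair $(y^n,v_n)$. This gives $\|D-w_n\|^2\ge\Phi_2$, so by (11),

$$\|D\|\ge(W-\rho)c.\tag{20}$$

Apply (13) to the same block with the pair $(y^m,v_m)$:

$$2\Gamma_2\delta\ge W^2c^2+\|D\|^2+2\langle\theta h_m+w_m,D\rangle.\tag{21}$$

Since $\phi_m(y^n)\le v_n$ and $\phi_m(y^m)=v_m$,

$$\delta\le\langle h_m,y^m-y^n\rangle\le\langle h_m,D\rangle+(\theta+\rho)a^2+\rho ac.\tag{22}$$

Eliminating $\langle h_m,D\rangle$ between (21) and (22) gives

$$2(\Gamma_2-\theta)\delta\ge W^2c^2+\|D\|^2-2\rho a\|D\|-2\theta(\theta+\rho)a^2-2\theta\rho ac .$$

We have $2a\|D\|\le a^2+\|D\|^2$, $2ac\le a^2+c^2$ and $\theta\le1$. By (20) and $\rho\le W\le1$, we also have $(1-\rho)\|D\|^2\ge(W^2-3\rho)c^2$. Hence

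$$(\Gamma_2-\theta)\,\delta\ge Z:=(W^2-2\rho)c^2-(\theta^2+2\rho)a^2.\tag{23}$$

**Step 2: the surplus of the joined block.** By definition,

$$\Phi[s,n]=\Phi_1+2(\Gamma_1+\theta)\delta+\big[2\theta(b_m-v_m)-\theta^2a^2+\Phi_2\big].$$

Since $b_m-v_m=-\langle h_m,w_m\rangle\ge-\rho a^2$, the bracket is at least $Z$. As $\Gamma_2>\theta$, inequality (23) gives

$$\Phi[s,n]\ge\Phi_1+AZ,\qquad A=1+\frac{2(\Gamma_1+\theta)}{\Gamma_2-\theta}.\tag{24}$$

**Step 3: the constants.** We have $\Gamma_1\in[1-\frac53\omega,1]$ and $\Gamma_2\in[1-\frac23\omega,1]$. Since $\frac73\le2+\theta$, the total length lies in $[(1-\omega)(2+\theta),\,2+\theta]$, as required.

Let $A_0=\frac{3+\theta}{1-\theta}\le3+2\sqrt2$. The same ranges give

$$(1-\omega)A_0\le\frac{3+\theta-\frac{10}3\omega}{1-\theta}\le A\le\frac{3+\theta}{1-\theta-\frac23\omega}\le(1+2\omega)A_0\le6 .$$

By (3), $A_0\theta^2=1-\frac74\tau$. Also $A_0(1-\theta^2)=(2+\theta)^2-1$. Adding these gives $A_0=(2+\theta)^2-\frac74\tau$.

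After inserting the bound on $\Phi_1$, the coefficient of $a^2$ in (24) is at least

$$1-\frac53\tau-(1+2\omega)\Big(1-\frac74\tau\Big)-12\omega\ge\frac\tau{12}-14\omega>0 .$$

Since $(2+\theta)^2\ge5.76$, the coefficient of $c^2$ is at least

$$(2+\theta)^2(1-0.304\tau)(1-\omega)\Big(1-\frac23\tau-2\omega\Big)\ge(1-\tau)(2+\theta)^2,$$

where we used $0.304+\frac23+\frac3{200}<1$. ∎

### C.3 Certifying a Run of Short Steps

*Proof of Proposition 2.6.* Proposition 2.1 gives $\pi_t\ge2\eta$, so every step equals $\eta$. Take $s=0$ and rescale so that $\eta=1$.

The hypothesis on $\eta$ becomes $1/L\ge\beta:=\rho/3+8$. Neither the iterates nor the certificate depend on $L$, so we may enlarge $L$ to $1/\beta$. Then $r<3$ still holds, $\frac{3-r}{12L}=2$, and Lemma B.3 applies because $L\le1/8$. Note that $\rho\le q-2$ and $\beta\le2q^2$.

**Step 1: the stopping time.** Let $n_0=\lfloor(1-\tau/200)H\rfloor$ and $n_1=\lfloor H\rfloor$. Then

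$$J:=n_1-n_0\ge\frac{\tau H}{200}-1\ge\frac{8q^4}\tau-1\ge\frac{8q}\tau .$$

Consider the run of $n_1$ steps. Let $n$ minimize $\|h_t\|$ over $n_0<t\le n_1$, and put $G=\|h_n\|$. The block $[0,n]$ has an admissible length, so it remains to bound its surplus.

In (16) we have $\lambda\ge1/(2q)$, so $(1-\lambda)^J\le1/(\lambda J)\le\tau/4$. Unrolling (16) from $n_0$ to $n_1$ gives $N_{n_0}\ge(1-\tau/4)G^2$. For $t\le n_0$ we have $\|h_t\|^2\ge N_t\ge N_{n_0}$. Together with the choice of $n$, this shows

$$\|h_t\|^2\ge(1-\tau/4)\,G^2\qquad\text{for all }t\le n.\tag{25}$$

**Step 2: two bounds on $b_t-v_n$ for $t<n$.** Recall that $v_n\le f(e^n)$. By (8), $b_t\ge f(e^t)-\rho\|h_t\|^2$. Summing (15) then gives

$$b_t-v_n\ge\sum_{t<j<n}\|h_j\|^2-\rho\|h_t\|^2.\tag{26}$$

By (18) and (7), $b_t\ge f(x^t-\beta g_t)+2\|h_t\|^2$. Convexity at $e^n$ gives

$$f(x^t-\beta g_t)\ge f(e^n)-G\,\|x^t-\beta g_t-e^n\| .$$

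Here $x^t-e^n=\sum_{j=t}^{n-1}h_j-\rho g_n$, and $\|g_j\|\le\|h_j\|$ for all $j$. Hence

$$b_t-v_n\ge2\|h_t\|^2-G\Big(\sum_{j<n}\|h_j\|+\beta\|h_t\|+\rho G\Big).\tag{27}$$

**Step 3: summation.** Note that $n>q^2$. For $t<q^2$, combine (26) and (27) with weights $1/q$ and $1-1/q$. For $t\ge q^2$, use (26) alone. Insert these bounds in

$$\frac12\Phi[0,n]=\sum_{t<n}\Big(b_t-v_n-\frac12\|h_t\|^2\Big).$$

For $j<q^2$, the resulting coefficient of $\|h_j\|^2$ is at least

$$-\frac\rho q+2\Big(1-\frac1q\Big)-\frac12\ge\frac12 .$$

For $q^2\le j<n$, it equals

$$q+(j-q^2)-\rho-\frac12\ge j-q^2+\frac32 .$$

The subtracted terms that contain $G$ add up to at most

$$(q^2+\beta)\,G\sum_{j<n}\|h_j\|+q^2\rho G^2\le3q^2G\sum_{j<n}\|h_j\|+q^3G^2\le\frac12\sum_{j<n}\|h_j\|^2+5q^4nG^2 .$$

Using (25), we obtain

$$\Phi[0,n]\ge2\sum_{j=q^2}^{n-1}(j-q^2+1)\|h_j\|^2-10q^4nG^2\ge\Big[\Big(1-\frac\tau4\Big)(n-q^2)^2-10q^4n\Big]G^2 .$$

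Finally, $q^4\le H\tau^2/1600\le\tau H/40000$. Therefore $n-q^2\ge(1-\tau/100)H$ and $10q^4n\le\tau H^2/4000$. The bracket is thus at least $(1-\tau)H^2$. ∎

## D. Proofs for Section 3

### D.1 Deterministic

Throughout, $f$ is convex and $L$-smooth and $r<3$. The symbols $M_0,M_1,M_2$ denote absolute constants. We call $k$ the *level* of $\mathrm{Block}(k,H,\tau)$. The tree of calls below a root call, with all their arguments, is determined by $K$, $\eta$ and $\rho$.

**Lemma D.1 (Arguments and cost).** *Every call $\mathrm{Block}(k,H,\tau)$ in the tree of a root call of level $K$ satisfies*

$$\tau\le\bar\tau_k\le\frac1{25},\qquad U\nu^k\le H\le2U\nu^k,\qquad H\tau^2\ge1600q^4\eta .$$

*The root call takes at most $M_1q^42^K$ iterations.*

*Proof.* The bound on $\tau$ follows by induction from the root. It implies that calls of level $0$ are leaves. The bounds on $H$ follow from (19), since $\prod_{k\ge1}(1+\bar\tau_k)\le e^{1/5}<2$.

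For the third bound, it suffices to show that $\nu^k\tau^2\ge1/625$. If $\tau=\bar\tau_k$, this holds because $\nu^k/(k+5)^4$ increases with $k$. Otherwise $\tau$ is at least $2/3$ of the tolerance of its parent. The parent is not a leaf, so $\nu^k\tau^2\ge4/(9\nu)$.

To count iterations, let $Y_k$ be the sum of $\tau^{-1/2}$ over the calls of level $k$. There are at most $2^{K-k}$ such calls, and $Y_K=K+5$. The two children of a level-$k$ call with tolerance $\tau$ contribute at most

$$\big(\sqrt{3/5}+\sqrt{3/2}\big)\,\tau^{-1/2}+(k+4)$$

to $Y_{k-1}$. Put $\zeta=\frac12(\sqrt{3/5}+\sqrt{3/2})$. Then $4\zeta^2=2.1+2\sqrt{0.9}<4$, so $\zeta<1$.

The numbers $z_k=2^{k-K}Y_k$ satisfy $z_{k-1}\le\zeta z_k+k+4$. Hence

$$z_k\le\sum_{i\ge0}\zeta^i(k+5+i)\le M_0(k+1).$$

A leaf of level $k$ has $\tau^{-1/2}>\nu^{k/4}$, so there are at most $\nu^{-k/4}Y_k$ such leaves. Each takes at most $2(U/\eta)\nu^k$ steps. The leaves therefore take at most

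$$2M_0\,\frac U\eta\,2^K\sum_{k\ge0}(k+1)\Big(\frac{\nu^{3/4}}2\Big)^k$$

steps in total. The series converges because $\nu^3=7+5\sqrt2<16$. There are fewer than $2^K$ long steps, and $U/\eta=10^6q^4$. ∎

**Lemma D.2 (Correctness).** *Consider a call $\mathrm{Block}(k,H,\tau)$ of Algorithm 1 that starts at $x^s$.*

1. *If the call returns, its steps form an $(H,\tau)$-certified block.*
2. *Every iterate that it generates satisfies $\|x^t-x^*\|\le\|x^s-x^*\|$, even if the call later fails or is abandoned.*
3. *If $\eta\le\eta_*$, the call does not fail.*

*Proof.* Part 3 follows from Proposition 2.6 and Lemma D.1. We prove parts 1 and 2 by induction on $k$.

For a leaf, part 1 is the stopping rule. Since $0\le\gamma_t\le\pi_t$, identity (14) and $\phi_t(x^*)\le f^*$ give

$$\|x^{t+1}-x^*\|^2\le\|x^t-x^*\|^2-\gamma_t(b_t-f^*)\le\|x^t-x^*\|^2 ,$$

which proves part 2.

For any other call, Lemma D.1 gives $\tau H'\ge\tau H/3\ge25\tau^2H/3\ge200q\eta\ge200\rho$. A certified block remains certified when its tolerance is increased. Proposition 2.5 therefore proves part 1.

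For part 2, the induction hypothesis covers the first child. If that child returns at $x^m$, then (12) and (13) give

$$\|x^m-x^*\|^2\le\|x^s-x^*\|^2-\frac{24}{25}H'^2\|h_m\|^2 .$$

By (14) and $b_m\ge f^*\ge\phi_m(x^*)$, the long step adds at most $\theta^2H'^2\|h_m\|^2$ to the squared distance. Since $\theta^2<24/25$, we get $\|x^{m+1}-x^*\|\le\|x^s-x^*\|$. The induction hypothesis now covers the second child. ∎

By part 2, no iterate after the start of an epoch is farther from $x^*$ than that starting point.

**Lemma D.3 (Time to reach a given gap).** *There is an absolute constant $C$ with the following property, where $C_r=C(3-r)^{-6}$. Suppose that an epoch starts at $x^s$, and let $\varepsilon>0$. Then an epoch starts at some time $s'\ge s$ with $f(e^{s'})-f^*\le\varepsilon$ and*

$$s'-s\le C_r\Big(\frac{L\|x^s-x^*\|^2}{\varepsilon}\Big)^{1/p}.$$

*Proof.* We first bound the duration of the epoch that starts at $x^s$. Put $R=\|x^s-x^*\|$ and $\Delta=f(e^s)-f^*$. We may assume that $\Delta>0$. Let

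$$Q=\frac{48R^2}{(3-r)\Delta}.$$

We claim that every root call begun in this epoch satisfies $\eta\nu^K\le Q$.

Suppose first that $K=0$. The inequality $\phi_s(x^*)\le f^*$ gives $b_s-f^*\le\|h_s\|R$, so $\pi_s(b_s-f^*)\le R^2$. By Proposition 2.1, inequality (10) and $c_r\ge(3-r)/3$, we have $b_s-f^*\ge(3-r)\Delta/48$. Thus $\eta\le\pi_s\le Q$.

Suppose next that $K\ge1$. The previous root call had level $K-1$ and the same cap. It returned at a time $n$ with $f(e^n)-f^*>\Delta/2$, since the epoch did not end. Its block is certified, so its surplus is non-negative and its length satisfies $\Gamma\ge U\nu^{K-1}/2\ge\eta\nu^K$. By (12), (13) and Lemma D.2, we have $\Gamma(1-r/3)\Delta\le R^2$. Hence $\Gamma\le Q$, which proves the claim.

The claim gives $2^K\le(Q/\eta)^{1/p}$. By Lemma D.1, the root calls that use a given cap $\eta$ take at most $2M_1q^4(Q/\eta)^{1/p}$ iterations together.

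The cap starts at $\pi_s\ge2\eta_*$, and it is halved only when it exceeds $\eta_*$. Every cap therefore exceeds $\eta_*/2$, and

$$q\le\frac{48r}{3-r}+3\le\frac{144}{3-r}.$$

Sum the geometric series over the caps, using $Q/\eta_*=1152LR^2/((3-r)^2\Delta)$. This shows that the epoch ends within

$$M_2(3-r)^{-6}\big(LR^2/\Delta\big)^{1/p}$$

iterations.

Now apply this bound to the successive epochs whose initial gap exceeds $\varepsilon$. Each starts within distance $R$ of $x^*$, and the gap at least halves from one to the next. Their total duration is at most

$$\frac{M_2}{1-2^{-1/p}}\,(3-r)^{-6}\big(LR^2/\varepsilon\big)^{1/p}.\qquad∎$$

*Proof of Theorem 3.1.* Suppose that an epoch starts at $x^s\ne x^*$, and apply Lemma D.3 with $\varepsilon=\frac\mu4\|x^s-x^*\|^2$. Within $C_r(4\kappa)^{1/p}$ iterations, an epoch starts at a time $s'$ with

$$\frac\mu2\|x^{s'}-x^*\|^2\le f(x^{s'})-f^*\le f(e^{s'})-f^*\le\frac\mu4\|x^s-x^*\|^2 .$$

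The squared distance has been halved, and all later iterates are at least as close to $x^*$ as $x^{s'}$. Repeating this argument from $s=0$ proves the theorem. ∎

*Proof of Theorem 3.2.* The first inequality follows from (10). For the second, we may assume that $x^0\ne x^*$. Apply Lemma D.3 with $s=0$ and $\varepsilon=C_r^{\,p}L\|x^0-x^*\|^2/T^p$, which gives $s'\le T$. ∎

*Proof of Corollary 3.3.* For the first claim, sum Proposition 2.2 over $t<T$ and apply Jensen's inequality. For the second, insert $f(x^t)-f^*\ge\frac\mu2\|x^t-x^*\|^2$ in Proposition 2.2. ∎

*Proof of Theorem 3.4.* **Part 1.** Let $B$ be the numerator of (1). By (9) and (7),

$$B\ge f(x)-f^*-\frac{r^2}{2L}\|g\|^2\ge(1-r^2)(f(x)-f^*).$$

By (5), $\langle h,x-x^*\rangle\ge B+\frac1{2L}\|h\|^2$. One step therefore reduces $\|x-x^*\|^2$ by at least $B/L$. Summation and Jensen's inequality give the convex bound.

In the strongly convex case, (7) gives $f(x)-f^*-\frac1{2L}\|g\|^2\ge\frac\mu2\|x-x^*-g/L\|^2$. By the triangle and Cauchy–Schwarz inequalities,

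$$\frac BL\ge\frac1{2\kappa}\Big\|x-x^*-\frac gL\Big\|^2+\frac{1-r^2}2\Big\|\frac gL\Big\|^2\ge\frac{\|x-x^*\|^2}{2\big(\kappa+(1-r^2)^{-1}\big)} .$$

**Part 2.** Let $f(x)=\frac12(\lambda_1x_1^2+\lambda_2x_2^2)$ with $\lambda_1=L$ and $\lambda_2=\mu$. Put $\tilde\lambda_i=\lambda_i(1+\rho\lambda_i)$, so that $\tilde\lambda_1/\tilde\lambda_2\ge\kappa$. A USAM step multiplies $x_i$ by $1-\gamma\tilde\lambda_i$.

The step (1) is a continuous function of the ratio $x_1^2:x_2^2$, and it equals $(1-\rho\lambda_i)/(2\tilde\lambda_i)$ on the $i$-th axis. A start on the first axis therefore contracts by exactly $(1+r)/2$ at each step.

Let $\hat\gamma=2/(\tilde\lambda_1+\tilde\lambda_2)$. On the first axis the step is smaller than $\hat\gamma$. On the second it is at least $2/(5\tilde\lambda_2)>\hat\gamma$, because $\kappa\ge5$. Some ratio thus gives $\gamma=\hat\gamma$. This step multiplies both $|x_1|$ and $|x_2|$ by

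$$\frac{\tilde\lambda_1-\tilde\lambda_2}{\tilde\lambda_1+\tilde\lambda_2}\ge\frac{\kappa-1}{\kappa+1},$$

so the ratio and the step size persist. Choosing the slower of the two starting points proves part 2.

**Part 3.** Take $\kappa=5T$ in part 2. For $t\le T$, Bernoulli's inequality gives

$$f(x^t)-f^*\ge\frac L{10T}\Big(1-\frac2{5T}\Big)^{2T}\|x^0-x^*\|^2\ge\frac{L\|x^0-x^*\|^2}{50T}.\qquad∎$$

### D.2 Stochastic

*Proof of Theorem 3.5.* Put $B=b_t-\ell^*_{S_t}$, $\xi=f_{S_t}(x^*)-\ell^*_{S_t}$ and $g^*=\nabla f_{S_t}(x^*)$. By (7), $\|g^*\|^2\le2L\xi$. Young's inequality gives

$$\frac1{2L}\|h_t-g^*\|^2\ge\frac1{2L}\Big(\frac r3\|h_t\|^2-\frac r{3-r}\|g^*\|^2\Big)\ge\frac\rho6\|h_t\|^2-\frac r{3-r}\,\xi .$$

Apply (5) to $f_{S_t}$ with $(z,y)=(x^*,e^t)$. Together with the last bound, this yields

$$\langle h_t,x^t-x^*\rangle\ge B-\frac3{3-r}\,\xi .$$

The step (4) satisfies $\gamma_t\|h_t\|^2\le B$ and $\gamma_t\le\gamma_b$. Proposition 2.1, applied to $f_{S_t}$, gives $\gamma_tB\ge\alpha(f_{S_t}(x^t)-\ell^*_{S_t})$. Therefore

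$$\|x^{t+1}-x^*\|^2\le\|x^t-x^*\|^2-\alpha\big(f_{S_t}(x^t)-\ell^*_{S_t}\big)+\frac{6\gamma_b}{3-r}\,\xi .$$

Given $x^t$, the expectation of $f_{S_t}(x^t)-\ell^*_{S_t}$ is $f(x^t)-f^*+\sigma^2$, and that of $\xi$ is $\sigma^2$. Hence

$$\mathbb E\|x^{t+1}-x^*\|^2\le\mathbb E\|x^t-x^*\|^2-\alpha\,\mathbb E[f(x^t)-f^*]+\alpha\Lambda\sigma^2 .$$

Summation and Jensen's inequality give the convex bound. In the strongly convex case, insert $f(x^t)-f^*\ge\frac\mu2\|x^t-x^*\|^2$ and unroll the recursion. This is valid because $\alpha\le\underline\pi\le1/(2L)$ and $\Lambda\ge0$. ∎

*Comparison with [7].* Let $r<1$ and $z=\frac{1-r}{1+r}$. Then $c_r=1$, $2L\underline\pi=z+r/3$ and $1-z\ge r$. Hence

$$\Big(1-\frac r3\Big)\,2L\underline\pi=z+\frac r3\Big(1-z-\frac r3\Big)\ge z\ge(1-r)^2 .$$

Also $1-r/3\ge(1-r)^2$. Together these give $(1-r/3)\alpha\ge\alpha_0$, which implies both $\alpha\ge\alpha_0$ and $\Lambda\le\Lambda_0$.
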